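# The Exact Divergence Exponents of FedSSO under Gaussian Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSSO runs restarted BFGS on the server of a federated system, and an $\mathcal O(1/k)$ rate has been claimed for it. We determine its actual behavior under independent, additive, isotropic Gaussian gradient noise, which its assumptions allow. Consider any smooth strongly convex problem in dimension at least two, any restart period of at least two, and any clipping thresholds. Let the server step decay as $k^{-a}$ with $0<a<2$, and let the local step vanish and vary slowly. Then, almost surely, the excess loss **grows** as $k^{2a+o(1)}$ along a set of rounds of density one, and its peaks have exponent exactly $2+2|1-a|$. The schedule proposed for the $1/k$ rate therefore gives loss $k^{2+o(1)}$ in almost all rounds. Under the same noise and server steps, we also prove that restarted BFGS, and unscaled L-BFGS with memory below the dimension, have almost surely unbounded iterates, even with cautious skipping.

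## 1 Introduction

In federated learning (FL), clients take several stochastic gradient steps on private data and a server combines the results (McMahan et al. 2017). Second-order methods can reduce the number of rounds, but they usually ask clients to compute and send curvature information (Safaryan et al. 2022).

Ma et al. (2022) proposed FedSSO to avoid this cost. The server feeds differences of consecutive averaged gradients to BFGS, clips one scalar in the update, and resets the matrix every $R$ rounds. Their analysis makes two claims.

- **Claim I** (their Lemma 2.3): the inverse BFGS matrices are uniformly bounded.
- **Claim II** (their Theorem 2.1): for smooth strongly convex clients, unbiased noise of bounded variance, and steps of order $1/k$, the expected excess loss is $\mathcal O(1/k)$.

We ask what rate can be proved for this algorithm, and how much tuning can improve it. Under Gaussian noise, both claims fail on every smooth strongly convex objective with dimension $d\ge2$, for every $R\ge2$. Moreover, shrinking the step faster can make matters worse, because the iterates settle at a distance from the optimum that is roughly the *reciprocal* of the step.

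Our contributions all assume independent, additive, isotropic Gaussian noise, $d\ge2$, and $R\ge2$ where restarts are used.

- **Exact exponents.** For smooth strongly convex clients, server steps of order $k^{-a}$ with $0<a<2$, and vanishing, slowly varying local steps, we prove matching lower and upper exponents for the typical loss and the peak loss of FedSSO. For $a>2$ the iterates stay bounded (Theorem 2.1).
- **No bound in expectation.** For smooth strongly convex clients and any deterministic positive steps, the expected loss is infinite after every BFGS update (Theorem 1.2).
- **A limit on repairs.** For steps of order $k^{-a}$ with $0<a\le2$, no rule for choosing the clipped scalar keeps the iterates bounded. Restarted BFGS with skipping or Powell damping fails too, as does unscaled L-BFGS with skipping and memory below $d$. This result needs smoothness but not convexity (Theorem 1.1).

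## 2 Related Work

### 2.1 Server-side optimization

Reddi et al. (2021) apply adaptive optimizers to the averaged client update, and Khaled et al. (2025) analyze server learning rates and momentum. Charles and Rush (2021) show that the averaged update need not be a gradient field. Our mechanism is different: it is present with one client and one local step.

### 2.2 Quasi-Newton methods with noisy gradients

It is well known that differencing independently sampled gradients can destabilize BFGS. For this reason, Schraudolph, Yu, and Günter (2007) and Mokhtari and Ribeiro (2014) evaluate both gradients on one sample. Byrd et al. (2016) use Hessian-vector products. Berahas, Nocedal, and Takáč (2016) use overlapping batches and show the instability experimentally. For bounded errors, Xie, Byrd, and Nocedal (2020) lengthen the differencing interval. These works analyze methods designed to avoid the instability.

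### 2.3 Counterexamples and heavy tails

Failures of BFGS-type methods with exact gradients are known for specially chosen nonconvex functions (Dai 2002) and nonsmooth functions (Asl and Overton 2026; Xie 2026). Heavy tails in stochastic optimization have been traced to multiplicative sampling noise (Gürbüzbalaban, Şimşekli, and Zhu 2021; Hodgkinson and Mahoney 2021). Here the noise is additive, and the update itself creates the heavy tail.

We know of no earlier almost sure divergence rate for noisy BFGS. Our proofs borrow the determinant argument of Powell (1976) and use power functions as test functions, in the manner of Lamperti (1960).

## 3 Preliminaries

### 3.1 Problem Statement

The objective is $f=\sum_{i=1}^Np_if_i$ on $\mathbb R^d$, with positive weights summing to one. In round $k$, each client starts from $x_k$ and takes $\tau\ge1$ stochastic gradient steps of length $\alpha_k$. From the averaged endpoints, the server recovers

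$$g_k=\frac1\tau\sum_{i=1}^Np_i\sum_{j=0}^{\tau-1}\Big(\nabla f_i(x^{(i)}_{k,j})+\xi^{(i)}_{k,j}\Big),$$

where $x^{(i)}_{k,j}$ are the local iterates and $\xi^{(i)}_{k,j}$ is the noise. It then sets

$$x_{k+1}=x_k-\eta_kH_kg_k,\qquad H_k=B_k^{-1}.$$

The initial point and the positive steps $\alpha_k,\eta_k$ are deterministic.

### 3.2 BFGS Algorithm

FedSSO sets $B_k=I$ when $R$ divides $k$, and we take $B_1=I$. All other rounds are *update rounds*. In an update round, with $s=x_k-x_{k-1}$ and $y=g_k-g_{k-1}$,

$$B_k=B_{k-1}-\frac{B_{k-1}ss^\top B_{k-1}}{s^\top B_{k-1}s}+\frac{yy^\top}{\mathrm{cur}}.\tag{1}$$

Standard BFGS uses $\mathrm{cur}=y^\top s$. FedSSO fixes $0<\lambda<\Lambda$ and keeps this value if $\lambda<\|y\|^2/y^\top s<\Lambda$. Otherwise it uses $\mathrm{cur}=2\|y\|^2/(\lambda+\Lambda)$. In both cases,

$$\|y\|^2/\Lambda\le\mathrm{cur}\le\|y\|^2/\lambda.\tag{2}$$

*Unscaled L-BFGS* with memory $M$ (Nocedal 1980) builds $B_k$ from $I$ by standard updates with the last $M$ stored pairs $(s,y)$.

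## 4 Methodology

This section is informal. The proofs are in the appendices.

### 4.1 Inspiration

The subtraction in (1) removes all curvature along $s$. The last term restores an amount comparable to $\cos^2\angle(s,y)$, and (2) says nothing about this angle. The proof of Claim I uses the identity $\|y\|^2\|s\|^2=(y^\top s)^2$, which holds only for parallel vectors.

When the step is below the noise level, the component $t$ of $y$ along $s$ has substantial density at zero. The next step is amplified by about $1/t^2$. A step comparable to the distance from the optimum therefore has probability about $\sqrt{\eta_k}$, while ordinary descent contracts only at rate $\eta_k$.

### 4.2 Direction of the Jumps

A large step may approach the optimum or overshoot it. In the case most favorable to convergence, it multiplies the distance by $|1-z^{-2}|$, where $z$ is a rescaling of $t$. On a logarithmic scale the two effects cancel:

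$$\int_{\mathbb R}\log|1-z^{-2}|\,dz=0.\tag{3}$$

Hence every small positive power of the distance drifts upward.

### 4.3 Size of the Peaks

The jumps switch off once the step dominates the noise, at distance about $1/\eta_k$. For $a<1$, descent keeps returning the iterates to this level, so about $K^{1-a}$ jumps occur in $K$ rounds. Their overshoots have tail index $1/2$. The largest thus reaches distance $K^aK^{2(1-a)}=K^{2-a}$.

## 5 Theoretical Analysis

**Assumption 1.1** [Smoothness]. We have $d\ge2$, and each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 1.2** [Gaussian Noise]. The $\xi^{(i)}_{k,j}$ are independent with law $\mathcal N(0,\sigma^2I/d)$, where $\sigma>0$.

**Theorem 1.1** [Unbounded Iterates]. Let Assumptions 1.1 and 1.2 hold, and fix $\varepsilon\ge0$. Consider any of the following methods, with $B_k$ always positive definite.

- **(a)** Update (1), restarted every $R\ge2$ rounds, with any measurable rule for choosing $\mathrm{cur}>0$. Here take $\varepsilon=0$.
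- **(b)** A method restarted at $I$ every $R\ge2$ rounds, which makes the standard update in the round after a restart whenever $y^\top s>\varepsilon\|s\|^2$.
- **(c)** Unscaled L-BFGS with $1\le M<d$, which stores $(s,y)$ unchanged whenever $y^\top s>\varepsilon\|s\|^2$.

Suppose that $\alpha_k$ and $\eta_{k-1}/\eta_k$ are bounded, $\eta_k$ is nonincreasing, and $\sum_k\sqrt{\eta_k}=\infty$. If $\varepsilon>0$, suppose also that $\eta_k\to0$. Then $\sup_k\|x_k\|=\infty$ almost surely.

**Remark 1.** Cases (b) and (c) include skipping pairs of nonpositive curvature. They also include the constant-threshold form of the cautious rule of Li and Fukushima (2001). Case (b) with $\varepsilon=0.2$ includes the damping of Powell (1978).

**Assumption 1.3** [Strong Convexity]. Each $f_i$ is $\mu$-strongly convex. Write $e_k=f(x_k)-\min f$.

**Theorem 1.2** [Infinite Expected Loss]. Under Assumptions 1.1–1.3, FedSSO with any step sizes satisfies $\mathbb E\,e_{k+1}^{1/4}=\infty$ for every update round $k$.

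**Assumption 2.1** [Step Sizes]. We have $\eta_k=\eta_0(k+\gamma)^{-a}$ with $\eta_0,a>0$ and $\gamma\ge0$. Also $\alpha_k\to0$ and $|\alpha_k-\alpha_{k-1}|=o(\eta_k)$.

This allows $\alpha_k\propto\eta_k$, so it covers the schedule of Claim II.

**Theorem 2.1** [Exact Exponents]. Let Assumptions 1.1–1.3 and 2.1 hold. Run FedSSO with any $R\ge2$ and $0<\lambda<\Lambda$, and put $\bar a=\max\{a,2-a\}$. The following hold almost surely.

1. If $0<a<2$, then $\log e_k/\log k\to2a$ along a set of rounds of density one. Moreover, for a constant $c>0$,
$$\#\{k\le K:\ e_k<ck^{2a}\}\le K^{\bar a/2+o(1)}.$$
2. If $0<a<2$, then
$$\limsup_{k\to\infty}\frac{\log e_k}{\log k}=2\bar a=2+2|1-a|.$$
3. If $a>2$, then $x_k$ converges to a finite limit, which we do not claim is optimal.

| Step exponent | Typical loss | Peak loss |
|---|---|---|
| $0<a<1$ | $k^{2a}$ | $k^{4-2a}$ |
| $a=1$ (Claim II) | $k^2$ | $k^2$ |
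| $1<a<2$ | $k^{2a}$ | $k^{2a}$ |
| $a=2$ | not determined | unbounded |
| $a>2$ | bounded | bounded |

*Table 1: Excess loss of FedSSO under the assumptions of Theorem 2.1. Powers of $k$ are exact up to factors $k^{o(1)}$. The row $a=2$ follows from Theorem 1.1.*

**Remark 2.** The exponents do not depend on the objective, the number of clients or local steps, the noise level, or $R,\lambda,\Lambda$. Divergence persists for $1<a<2$, where the step sizes are summable.

**Remark 3.** Controlling the angle does restore Claim I. If the update is skipped whenever $|y^\top s|<\vartheta\|y\|\|s\|$, for a fixed $\vartheta\in(0,1)$, then (4) below gives $\|H_k\|\le(\|H_{k-1}\|+1/\lambda)/\vartheta^2$. The restarts make this a uniform bound.

## 6 Conclusion

Under Gaussian noise, the hypotheses of Claim II lead to loss $k^{2+o(1)}$ in almost all rounds whenever $d,R\ge2$. Among the schedules with $0<a<2$, none has a smaller peak exponent. Our rates are asymptotic and use a noise density near orthogonal pairs $(s,y)$. They do not contradict the finite minibatch experiments of Ma et al. Discrete noise and L-BFGS with adaptive initial scaling are not covered.

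# Appendices

Appendix A collects notation and algebra. Appendix B proves Theorems 1.1 and 1.2. Appendix C proves Theorem 2.1.

## A Preliminary

### A.1 Notations

We drop the round index when it is clear.

| Notation | Definition |
|---|---|
| $u$ | $s/\lVert s\rVert$ |
| $t,\ y_\perp,\ v$ | $u^\top y,\quad y-tu,\quad \lVert y_\perp\rVert$ |
| $q$ | $-u^\top g_{k-1}$, which is positive |
| $V$ | $I-yu^\top/t$, of norm $\lVert y\rVert/\lvert t\rvert$ |
| $r_k$ | $\lVert H_kg_k\rVert/\lVert g_k\rVert$ |
| $J_k,\ m_k$ | $H_k-H_kg_kg_k^\top H_k/(g_k^\top H_kg_k),\quad\lVert J_k\rVert$ |
| $b$ | $1+R\Lambda$ |

The noise of the last local step does not affect any point where a gradient is evaluated in that round. Let $\mathcal F_k$ be generated by the earlier rounds and by the other noise vectors of round $k$. Let $\omega_k$ be the sum of the norms of these other vectors. Then

$$g_k=\bar g_k+\zeta_k,$$

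where $\bar g_k$ is $\mathcal F_k$-measurable and $\zeta_k\sim\mathcal N(0,\varsigma^2I)$ is independent of $\mathcal F_k$, for a fixed $\varsigma>0$.

Put $\bar y=\bar g_k-g_{k-1}$ and $\bar t=u^\top\bar y$, and let $\zeta_\perp$ be the part of $\zeta_k$ orthogonal to $u$. Given $\mathcal F_k$, the variable $t\sim\mathcal N(\bar t,\varsigma^2)$ is independent of $y_\perp$. Since $d\ge2$, we have $\Pr(v\ge c\mid\mathcal F_k)\ge3/4$ for a constant $c>0$. Almost surely, all $g_k$, $t$ and $v$ are nonzero.

### A.2 BFGS Properties

**Lemma A.1.** In FedSSO, $0\prec B_k\preceq bI$ almost surely. Let $k$ be an update round, let $k_0$ be the preceding restart, and write $J=J_{k-1}$. Then

$$H_k=V^\top H_{k-1}V+\frac{\mathrm{cur}}{t^2}uu^\top=V^\top JV+\frac{\mathrm{cur}}{t^2}uu^\top,\tag{4}$$

$$H_kg_k=-\frac q{t^2}\Big[(y^\top Jy+\mathrm{cur})u-tJy-\frac{t\,\mathrm{cur}}q u\Big],\tag{5}$$

$$\|H_kg_k\|\ge\frac{v^2(q-t)^2}{\Lambda t^2\|g_k\|},\qquad m_k\le\|H_k\|\le\Big(m_{k-1}+\frac1\lambda\Big)\frac{\|y\|^2}{t^2},\tag{6}$$

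$$q^2\ge\frac{\|g_{k-1}\|^2}{1+bm_{k-1}},\qquad m_k\le m_{k-1}+\frac{\|y\|^2}{\lambda q^2},\tag{7}$$

$$\|H_k\|\prod_{j=k_0}^{k-1}r_j\le b^{d-1}\prod_{j=k_0+1}^k\frac{\|y_j\|^2}{\lambda t_j^2}.\tag{8}$$

**Proof.** Write $B=B_{k-1}$, $g=g_{k-1}$, $p=B^{-1}g$ and $h=p^\top g$. Then $u=-p/\|p\|$ and $q=h/\|p\|$.

The first two terms of (1) form a positive semidefinite matrix with kernel spanned by $u$. Thus $B_k\succ0$ when $t\ne0$. By (2), $B_k\preceq B+\Lambda I$, which gives $B_k\preceq bI$.

Multiply the first expression in (4) on the left by $B_k$. The product fixes $y$ and every vector orthogonal to $u$, so it is the identity. This holds for any $\mathrm{cur}>0$. The second expression follows from $V^\top p=0$.

Since $Vg_k=g+(q/t)y$ and $Jg=0$, we get (5). For (6), use (2), (4), $0\preceq J_k\preceq H_k$, and $\|H_kg_k\|\ge g_k^\top H_kg_k/\|g_k\|$.

For (7), note that $z^\top Jz=\max_{0\ne w\perp g}(z^\top w)^2/w^\top Bw$. Hence

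$$m_{k-1}=\max_{0\ne w\perp g}\frac{\|w\|^2}{w^\top Bw}.$$

The vector $w=g/\|g\|^2-p/h$ is orthogonal to $g$, and $w^\top Bw=g^\top Bg/\|g\|^4-1/h\le b/\|g\|^2$. Therefore

$$q^{-2}=\|g\|^{-2}+\|w\|^2\le(1+bm_{k-1})/\|g\|^2.$$

Next, write any $w'\perp g_k$ as $w'=w+\kappa p$ with $w\perp g$. Then $y^\top w'=-\kappa h$, so

$$w'^\top B_kw'=w^\top Bw+\kappa^2h^2/\mathrm{cur}.$$

Cauchy–Schwarz gives $\|w'\|^2\le(m_{k-1}+\mathrm{cur}/q^2)\,w'^\top B_kw'$. This proves (7).

Finally, $u^\top Bu\le1/r_{k-1}$, so

$$\det B_k=\det B\cdot\frac{t^2}{\mathrm{cur}\;u^\top Bu}\ge\det B\cdot\frac{\lambda t^2}{\|y\|^2}\,r_{k-1}.$$

Iterating and using $\|H_k\|\le b^{d-1}/\det B_k$ proves (8). ∎

## B Unboundedness Analysis

**Proof of Theorem 1.1.** Fix $X>0$. We show that the iterates leave the ball $\|x\|\le X$ almost surely. The theorem follows by taking all integers $X$. Constants here may depend on $X$.

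If $\|x_j\|\le X$, then $\|\bar g_j\|\le C$ with conditional probability at least $1/2$. Thus, given the earlier rounds, the density of $g_j$ is bounded below on each fixed ball.

We use disjoint windows of rounds whose last indices $k$ form an arithmetic progression.

*Preparation.* We claim that, with conditional probability at least $c$, either an iterate in the window leaves the ball, or round $k$ begins with

$$\|g_{k-1}\|\le C,\qquad\|s\|\le C\eta_{k-1},\qquad q\ge c.\tag{9}$$

In cases (a) and (b), use the window $\{k-1,k\}$, where $k-1$ is a restart. It suffices that $1\le\|g_{k-1}\|\le2$.

In case (c), use $\{k-M-1,\dots,k\}$. Require $1\le\|g_{k-M-1}\|\le2$. In each of the next $M$ rounds, require that

- $t_j\ge1+2\varepsilon X$ and $\|y_j\|\le9+2\varepsilon X$;
- $g_j$ is at distance at least one from the span of the earlier gradients in the window.

The first requirement allows a ball of radius four. The span lies in a hyperplane, so both requirements together allow a unit ball. Each round therefore succeeds with conditional probability at least $c$.

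As $\|s_j\|\le2X$, all $M$ pairs are stored. The inverse formula (4) then gives $\|H_{k-1}\|\le C$.

If a unit vector $w$ is orthogonal to all stored $y_j$, then (1) gives $w^\top B_{k-1}w\le1$, and hence

$$H_{k-1}\succeq ww^\top.\tag{10}$$

The $M+1$ gradients have bounded norms and Gram determinant at least one. So $g_{k-1}$ is at distance at least $c$ from the span of their differences. By (10), $g_{k-1}^\top H_{k-1}g_{k-1}\ge c$, and (9) follows.

*Escape.* Before round $k$, choose a unit vector $w\perp u$. In case (c), also make it orthogonal to the last $M-1$ stored $y_j$, which is possible because $M<d$. Whenever $t>\varepsilon\|s\|$, formula (4) and the argument for (10) give $H_k\succeq V^\top ww^\top V$. Thus

$$g_k^\top H_kg_k\ge\Big(w^\top g_{k-1}+\frac qt\,w^\top y\Big)^2.$$

For a small fixed $c_1>0$, consider the event

$$c_1\sqrt{\eta_k}\le t\le2c_1\sqrt{\eta_k},\qquad w^\top y\ge1,\qquad\|y\|\le2.$$

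Its conditional probability is at least $cc_1\sqrt{\eta_k}$. For large $k$ it implies $t>\varepsilon\|s\|$, by (9) and the step assumptions. It then gives $\|x_{k+1}-x_k\|\ge c/c_1^2$, which exceeds $2X$ if $c_1$ is small enough.

Each late window therefore causes an exit with conditional probability at least $c'\sqrt{\eta_k}$. By monotonicity, these numbers have infinite sum along the progression. ∎

**Proof of Theorem 1.2.** Condition on $\mathcal F_k$ and $y_\perp$. Since $q,v>0$, inequality (6) and strong convexity give $e_{k+1}^{1/4}\ge c'/|t|$ for small $|t|$. Here $c'>0$ depends on the conditioning. The density of $t$ is continuous and positive at zero, so the conditional expectation is infinite. The same inequality shows that $\|H_k\|$ has no deterministic bound. ∎

## C Divergence Analysis

**Difficulty Analysis.** Large steps could cancel one another, or compound through the stored matrix. Inequality (8) limits compounding. Inequality (7) shows that, away from the optimum, only one direction of $H_k$ can be large. This reduces the drift calculation to (3).

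Translate so that $f$ has minimum zero at the origin, and put $\rho_k=\|x_k\|$. For $K=2^nR$, the *block* $K\le k<2K$ consists of $K/R$ *cycles*, each beginning with a restart. Put

$$\ell=\log K,\qquad\eta=K^{-a}.$$

Throughout, $K$ is large. Constants $c,C$ and terms $o(1)$ may depend on fixed parameters, but are uniform over cycles and their starting points. We write $X\asymp Y$ for equality up to constants, and $X\lesssim Y$ for $X\le\ell^CY$.

For a cycle starting at $k_0$, define

$$\rho=\rho_{k_0},\qquad S=\rho+\ell^2,\qquad D=\max_{k_0<k\le k_0+R}\|x_k-x_{k_0}\|.$$

In update rounds, put $Z_k=\max\{1,(\ell t_k)^{-2}\}$.

Round $k$ is *quiet* if $\omega_k\le\ell$ and $\|\zeta_k\|\le\ell$. This fails with probability at most $e^{-c\ell^2}$, so almost surely all late rounds are quiet. A cycle is quiet if all its rounds are.

Round $k$ is *regular* if the earlier rounds of its cycle are quiet, $\omega_k\le\ell$, and $\rho_j>\ell^2$ for $k_0\le j\le k$. This event is $\mathcal F_k$-measurable.

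### C.1 Pathwise Estimates

**Lemma C.1** [Local Steps]. In every round,

$$\|g_k-\nabla f(x_k)\|\le C(1+\omega_k+\|\zeta_k\|)+o(1)\rho_k.\tag{11}$$

In an update round, with $\nu_k=1+\omega_k+\omega_{k-1}+\|\zeta_{k-1}\|$,

$$\rho_{k-1}\le C\Big(\frac{\|s\|}\eta+\nu_k\Big),\qquad\|\bar y\|\le C(\|s\|+\nu_k),\qquad\bar t\ge\frac\mu4\|s\|-C\nu_k.\tag{12}$$

In particular, if rounds $k-1$ and $k$ are quiet,

$$\|y\|\le C(|t|+\ell).\tag{13}$$

**Proof.** Let $G_k(x)$ be the value of $g_k$ when the clients start at $x$ and there is no noise. For $\alpha\le1/L$, the map $T_\alpha=\mathrm{id}-\alpha\nabla f_i$ is nonexpansive. For $j\le\tau$ and $\alpha,\alpha'\in[0,1/L]$, induction shows that $T_\alpha^j-\mathrm{id}$ is $\alpha\tau L$-Lipschitz and

$$\|T_\alpha^jx-T_{\alpha'}^jx\|\le C|\alpha-\alpha'|(1+\|x\|).$$

Hence $G_k$ is $L$-Lipschitz and, for large $k$, $\mu/2$-strongly monotone. Also,

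$$\|G_k(x)-\nabla f(x)\|\le C\alpha_k(1+\|x\|),\qquad\|G_k(x)-G_{k-1}(x)\|\le o(\eta)(1+\|x\|).$$

Nonexpansiveness gives $\|\bar g_k-G_k(x_k)\|\le C\omega_k$, which proves (11).

Since $\|s\|\ge\eta_{k-1}\|g_{k-1}\|/b$, inequality (11) gives the first part of (12). Therefore

$$\|\bar y-(G_k(x_k)-G_k(x_{k-1}))\|\le C\nu_k+o(\eta)\rho_{k-1}\le C\nu_k+o(1)\|s\|.$$

The remaining statements follow from the two properties of $G_k$. ∎

**Lemma C.2** [One Cycle].

1. If rounds $k_0,\dots,k$ of a cycle are quiet, then
$$\|H_k\|\lesssim\prod_{k_0<j\le k}Z_j,\qquad\|x_{k+1}-x_{k_0}\|\lesssim\eta S\prod_{k_0<j\le k}Z_j.\tag{14}$$
2. In a regular quiet round, $m_k\le C$, $\|g_k\|\asymp\rho_k$, and
$$\|x_{k+1}-x_k\|\le C\eta\rho_k(1+v^2/t^2).\tag{15}$$
The term $v^2/t^2$ is absent at a restart.
3. There is $c_0\in(0,1/2)$ such that every quiet cycle with $\rho>2\ell^2$ and $D\le c_0\rho$ satisfies
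$$f(x_{k_0+R})\le(1-c\eta)f(x_{k_0}).\tag{16}$$

**Proof.** (1) By (13), $\|y_j\|^2/t_j^2\lesssim Z_j$. Each $br_j\ge1$, so (8) bounds both $\|H_k\|$ and $\prod_{j=k_0}^k br_j$ by $\ell^C\prod Z_j$. By (11), round $j$ multiplies $S+\|x_j-x_{k_0}\|$ by at most $1+C\eta r_j$. Finally,

$$\prod_j(1+C\eta r_j)-1\le C'\eta\prod_jbr_j.$$

(2) Inequality (11) gives $\|g_j\|\asymp\rho_j$ for $k_0\le j\le k$. We have $m_{k_0}=1$. If $\|y_j\|\le\|g_{j-1}\|$, then (7) gives $m_j\le C(1+m_{j-1})$. Otherwise $\|y_j\|\ge c\ell^2$, so (13) gives $\|y_j\|\le C|t_j|$, and (6) yields the same bound. There are fewer than $R$ updates, so $m_k\le C$. Now (15) follows from (6).

(3) Every round of the cycle is regular. By (7), the cosine between its step and $-g_k$ is at least $c$. By (11), the same holds for $-\nabla f(x_k)$, with a smaller constant. The step length $h_k$ lies between $c\eta\rho$ and $2c_0\rho$. For small $c_0$,

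$$f(x_{k+1})\le f(x_k)-c\rho h_k+Lh_k^2/2\le f(x_k)-c'\eta\rho^2.$$

Since $f(x_{k_0})\le L\rho^2/2$, this proves (16). ∎

### C.2 Upward Drift

In Sections C.2 and C.3, assume $0<a<2$.

Let $\phi_k$ be the $\mathcal N(\bar t,\varsigma^2)$ density at zero if $k$ is an update round with $|\bar t|\le2\ell$. Otherwise put $\phi_k=0$. When $\phi_k>0$, the conditional density of $t$ is

$$\phi_k\,e^{O(\ell|t|)}\qquad\text{on }|t|\le1/\ell.\tag{17}$$

In a regular round with $\phi_k>0$, inequalities (7) and (12) and Lemma C.2 give

$$\|s\|,\ \|\bar y\|\le C\ell,\qquad q\asymp\|g_{k-1}\|\asymp\rho_k\le C\ell K^a.\tag{18}$$

Fix $\theta\in(0,1/2)$ and define

$$\Phi(x)=\min\big\{\max\{\|x\|,2\ell^2\},K^3\big\}^\theta.$$

Then $1\le\Phi\le K^{3\theta}$, and

$$\Phi(x')/\Phi(x)-1\ge-\min\{1,\|x'-x\|/\|x\|\}.\tag{19}$$

**Lemma C.3** [Drift]. In every regular round,

$$\mathbb E[\Phi(x_{k+1})-\Phi(x_k)\mid\mathcal F_k]\ge c\sqrt\eta\,\phi_k-\ell^C\eta K^{3\theta}.$$

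**Proof.** Outcomes that are not quiet cost at most $K^{3\theta}e^{-c\ell^2}$, which the error term absorbs. If $\phi_k=0$, a quiet round is a restart or has $|t|>\ell$. Then (13), (15) and (19) prove the claim.

Suppose $\phi_k>0$. Condition also on $\zeta_\perp$, with $\|\zeta_\perp\|\le\ell$. Then $v\le C\ell$. If $v<\ell^2\sqrt\eta$, the expected relative decrease of $\Phi$ is at most

$$\mathbb E\min\{1,C\eta(1+v^2/t^2)\}\le C(\eta+v\sqrt\eta)\lesssim\eta,$$

because $t$ has bounded density.

Now let $v\ge\ell^2\sqrt\eta$, and put

$$Q=y_\perp^\top J_{k-1}y_\perp+\frac{2v^2}{\lambda+\Lambda}\asymp v^2,\qquad\delta^2=\frac{\eta_kqQ}{\rho_k}\asymp\eta v^2.$$

Fix a constant $A\ge1$. For $|t|\le A\delta$, we have $|y^\top s|=O(v^2/\ell)$. So FedSSO uses the clipped value of $\mathrm{cur}$. Also $|t|/v=o(1)$ and $|t|/q=o(1)$. Formula (5) therefore gives, uniformly on this interval,

$$\frac{\|x_{k+1}-x_k\|}{\rho_k}=(1+o(1))\frac{\delta^2}{t^2}.\tag{20}$$

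By (17), the density of $t$ there is $(1+o(1))\phi_k$.

If $\rho_k<2\ell^2$, then $\Phi$ cannot decrease. When $|t|\le\delta/3$, (20) gives $\rho_{k+1}\ge7\ell^2$. The expected gain is thus at least $c\phi_k\delta$.

If $\rho_k\ge2\ell^2$, then $\rho_k\le K^3/A$ by (18). Use (20), the reverse triangle inequality, and the substitution $t=\delta z$. The interval $|t|\le A\delta$ contributes at least $\phi_k\delta(I_A-o(1))$ to the expected relative change of $\Phi$, where

$$I_A=\int_{-A}^A\Big(\min\{|1-z^{-2}|,A\}^\theta-1\Big)\,dz.$$

By (15), (17) and (19), the range $A\delta<|t|\le1/\ell$ costs at most $C\eta+C\phi_k\delta/A$, with $C$ independent of $A$. The range $|t|>1/\ell$ costs at most $C\eta\ell^4$.

Since $\theta<1/2$, the integral $I_A$ has a finite limit as $A\to\infty$. Since $w^\theta-1>\theta\log w$ for $w\ne1$,

$$\lim_{A\to\infty}I_A>\theta\int_{\mathbb R}\log|1-z^{-2}|\,dz=0.$$

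The last equality holds because the integral over $[0,A]$ equals $(A-1)\log(A-1)+(A+1)\log(A+1)-2A\log A$, which tends to zero.

For a large fixed $A$, the expected relative change is thus at least $c\phi_k\delta-C\eta\ell^4$. Finally, average over $\zeta_\perp$. With probability at least $1/2$, both $\|\zeta_\perp\|\le\ell$ and $v\ge c$ hold, and then $\delta\ge c\sqrt\eta$. ∎

### C.3 The Law of a Cycle

Call a cycle *low* if $\rho\le2\ell^2$. Let $E_j$ be the event that $\omega_j\le\ell$, all earlier rounds of the cycle are quiet, and all its earlier updates have $Z_i=1$. Define

$$\psi=\begin{cases}1&\text{for a low cycle},\\ \mathbb E\sum_j\mathbf 1_{E_j}\phi_j&\text{otherwise}.\end{cases}$$

Here and in the next lemma, probabilities and expectations are conditional on the history before the cycle. Note that $\psi$ does not depend on $\theta$.

**Lemma C.4** [Jump Intensity]. Fix $\beta\in(0,1/2)$. For a constant $C_0$:

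- **(a)** $\psi\ge c$ if $\rho\le K^a$, and $\psi=0$ if $\rho>\ell^2K^a$.
- **(b)** $\Pr(\text{the cycle is quiet and }D\ge T\eta S)\lesssim\psi T^{-\beta}$ for $T\ge\ell^{C_0}$.
- **(c)** $\Pr(D\ge T\eta S)\gtrsim\psi T^{-1/2}$ for $T\ge1$.
- **(d)** $\mathbb E\Phi(x_{k_0+R})-\Phi(x_{k_0})\ge\ell^{-C}\sqrt\eta\,\psi-\ell^C\eta K^{3\theta}$.

**Proof.** In a cycle that is not low, (14) shows that on $E_j$ round $j$ is regular and $\rho_j\asymp\rho$.

(a) The second statement follows from (18). For the first, suppose the cycle is not low. With probability at least $1/2$ we have $\nu_{k_0+1}\le C$. Then $E_{k_0+1}$ holds and the restart step has length at most $C$. By (12), $|\bar t|\le C$, so $\phi_{k_0+1}\ge c$.

(b) The bounded density of $t$ and (17) give

$$\mathbb E[Z_j^\beta\mid\mathcal F_j]\le C,\qquad\mathbb E[Z_j^\beta\mathbf 1\{Z_j>1,\ j\text{ quiet}\}\mid\mathcal F_j]\le C\phi_j.\tag{21}$$

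Split according to the first $j$ with $Z_j>1$, and use the first bound for later rounds. This yields

$$\mathbb E\Big[\prod_jZ_j^\beta;\ \text{the cycle is quiet and }\prod_jZ_j>1\Big]\le C\psi.$$

For a low cycle, the first bound in (21) already gives this. By (14), the event in (b) forces $\prod_jZ_j\ge T\ell^{-C}>1$. Apply Markov's inequality.

(c) First suppose the cycle is not low. On $E_j\cap\{\phi_j>0\}$, consider the event

$$v\ge c,\qquad\|\zeta_\perp\|\le\ell,\qquad|t|<\frac1{\ell\sqrt T}.$$

Its probability given $\mathcal F_j$ is at least $c\phi_j/(\ell\sqrt T)$. By (6) and (18), it gives a step of length at least $c\eta\rho\ell^2T\ge2T\eta S$, so $D\ge T\eta S$. It also forces $Z_j>1$, so these events are disjoint for different $j$. Summing proves (c).

For a low cycle, use its last round $k=k_0+R-1$. With probability at least $1/2$,

$$E_k\text{ holds},\qquad\|g_{k-1}\|\ge1/\ell,\qquad\nu_k\le C.$$

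Indeed, each event $Z_j>1$ has probability $O(1/\ell)$, and $g_{k-1}$ has bounded density. On this event, (14) gives $\|H_{k-1}\|\lesssim1$, $\|s\|\lesssim\eta$ and $\rho_k\le3\ell^2$. Then (7) gives $q\gtrsim1$, and (12) gives $\|\bar y\|\le C$.

Now require $v\ge c$, $\|\zeta_\perp\|\le\ell$ and $|t|\le\ell^{-C_1}T^{-1/2}$, with $C_1$ large. This has probability $\gtrsim T^{-1/2}$. By (6), the last step then has length at least $2T\eta S$.

(d) In a low cycle, $\Phi$ starts at its minimum. The preceding construction with $T=4/\eta$ ends at distance at least $5\ell^2$ with probability $\gtrsim\sqrt\eta$. This proves (d) for low cycles.

Otherwise, sum Lemma C.3 over the regular rounds, which form an initial segment of the cycle. If a quiet cycle has an irregular round, then $\Phi$ is at its minimum at the first such round. The rest of that cycle therefore contributes a nonnegative total. Cycles that are not quiet are absorbed by the error term. ∎

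### C.4 Proof of Theorem 2.1

We repeatedly use one consequence of Markov's inequality and Borel–Cantelli along $K=2^nR$: if $X_K\ge0$ and $\mathbb EX_K\le K^{z+o(1)}$, then $X_K\le K^{z+o(1)}$ almost surely. Sums below run over the cycles of a block. Pathwise statements hold almost surely for all large $K$. Steps 1–5 assume $0<a<2$.

**Step 1: the total jump intensity.** Sum Lemma C.4(d) and use $\Phi\le K^{3\theta}$:

$$\mathbb E\sum\psi\lesssim\eta^{-1/2}K^{3\theta}(1+K\eta).$$

Since $\theta$ is arbitrary,

$$\mathbb E\sum\psi\le K^{\bar a/2+o(1)}.\tag{22}$$

Call a cycle *high* if $\rho>\ell^2K^a$. By Lemma C.4(a,b), a quiet high cycle has $D\lesssim\eta\rho$, so it satisfies (16). Every other cycle has $\eta S\lesssim1$.

For fixed $z>0$, let $N(z)$ count the quiet cycles that are not high and have $D\ge K^z$. Apply Lemma C.4(b) and (22), with $\beta$ arbitrarily close to $1/2$:

$$N(z)\le K^{(\bar a-z)/2+o(1)}.\tag{23}$$

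**Step 2: the upper bound on peaks.** If $z>\bar a$, then $N(z)=0$ eventually. Cycles that are not high then stay within distance $2K^z$ of the optimum. High cycles decrease $f$ and have $D=o(\rho)$. Induction over cycles gives

$$e_k\le k^{2\bar a+o(1)}.\tag{24}$$

**Step 3: the lower bound on typical loss.** By Lemma C.4(a) and (22), at most $K^{\bar a/2+o(1)}$ cycles have $\rho\le K^a$. Discard these and the cycles counted by $N(a/2)$. Call the remaining cycles *ordinary*. They have $\rho>K^a$ and $D=o(\rho)$, so $e_k\ge ck^{2a}$ throughout them.

Summing over blocks proves the counting bound in part 1. Since $\bar a<2$, all but $o(K)$ cycles are ordinary.

**Step 4: the upper bound on typical loss.** For $a\ge1$ we have $\bar a=a$, so Steps 2 and 3 prove parts 1 and 2. Assume $a<1$ in Steps 4 and 5, and fix a small $\epsilon>0$.

At restarts, track

$$\Psi=\max\{0,\log(f/K^{2a+\epsilon})\}.$$

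By (24), $\Psi\le C\ell$. It can increase only in the cycles counted by $N(a+\epsilon/3)$. By (23), there are at most $K^{1-a-\epsilon/6+o(1)}$ of these.

A cycle starting with $f\ge2K^{2a+\epsilon}$ is high, and decreases $\Psi$ by at least $c\eta$. The number of such cycles is therefore at most

$$K^{a+o(1)}+K^{1-\epsilon/6+o(1)}=o(K).$$

Together with Step 3, this gives $ck^{2a}\le e_k\le Ck^{2a+\epsilon}$ on a set of density one. A diagonal argument over a sequence $\epsilon\to0$ completes part 1.

**Step 5: the lower bound on peaks.** Choose $c_2\in(0,1)$ with $2Lc_2^2\le\mu/4$, and put $c_1=c_0c_2$. Call a quiet cycle a *leap* if $D>c_1\max\{\rho,K^a\}$. Now track

$$\Psi'=\max\{0,\log(4f/(\mu K^{2a}))\}.$$

A quiet cycle that is not a leap cannot increase $\Psi'$. If $\rho\ge c_2K^a$, this follows from (16). If $\rho<c_2K^a$, the cycle ends with $\Psi'=0$.

Each ordinary cycle decreases $\Psi'$ by at least $c\eta$, and $\Psi'\le C\ell$ by (24). Since $a<1$,

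$$\#\{\text{leaps}\}\gtrsim K^{1-a}.\tag{25}$$

For adapted events with conditional probabilities $\pi_i$, we have

$$\Pr\Big(\text{at least }h\text{ occur},\ \sum\pi_i\le z\Big)\le\frac zh,\qquad\Pr\Big(\text{none occurs},\ \sum\pi_i\ge z\Big)\le e^{-z}.\tag{26}$$

For the first bound, stop before the sum exceeds $z$ and use Markov's inequality. For the second, use the supermartingale $\mathbf 1\{\text{none so far}\}\exp(\sum\pi_i)$.

Put $W=\sum\psi\sqrt{\eta S}$. Apply Lemma C.4(b) with $T=c_1\max\{\rho,K^a\}/(\eta S)\ge c_1K^a/2$. Since $S\ge1$, the conditional probability of a leap is

$$\lesssim\psi(\eta^2S)^\beta\le K^{-a/2+a(1-2\beta)}\,\psi\sqrt{\eta S}.$$

Choose $\beta$ with $1-2\beta\le\epsilon/8$. By the first bound in (26), the probability that (25) holds while $W\le K^{1-a/2-\epsilon/4}$ is $\lesssim K^{-\epsilon/8}$. This is summable over blocks. Hence, eventually,

$$W>K^{1-a/2-\epsilon/4}.$$

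Cycles with $\psi>0$ have $\eta S\lesssim1$, so Lemma C.4(c) applies with $T=K^{2-a-\epsilon}/(\eta S)$. The conditional probabilities of $D\ge K^{2-a-\epsilon}$ therefore sum to

$$\gtrsim WK^{-(2-a-\epsilon)/2}>K^{\epsilon/4}.$$

By the second bound in (26) and Borel–Cantelli, every late block contains such a cycle. One of its iterates has norm at least $K^{2-a-\epsilon}/2$. Letting $\epsilon\to0$ and using (24) proves part 2.

**Step 6: the case $a>2$.** Neither (14) nor the first bound in (21) uses $a<2$. Choose $\beta\in(1/a,1/2)$. Summing over quiet cycles,

$$\mathbb E\sum(D/S)^\beta\lesssim K^{1-a\beta}.$$

Since $\sum D/S\le(\sum(D/S)^\beta)^{1/\beta}$, eventually $\sum D/S\le K^{-c}$. Hence $\ell^2D/S$ is summable over all cycles of all blocks.

As $S\le\ell^2(1+\rho)$, each cycle multiplies $1+\rho$ by at most $1+\ell^2D/S$. The restart iterates are therefore bounded. It follows that $D$ is summable over all cycles, so $x_k$ converges. ∎
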